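\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\DeclareMathOperator{\Var}{Var}

\title{Private Sketches Cannot Count: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Desfontaines, Lochbihler and Basin states that an unbiased
cardinality estimator with $\varepsilon$-sketch privacy above cardinality $N$
has exponentially growing variance. We prove it in a few lines: in their model,
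a private deterministic estimator assigns the same sketch to all sets with at
least $N$ elements. An equally short argument covers probabilistic estimators.
These proofs show that, on a finite universe, the hypotheses of the theorem
contradict each other. We therefore also prove the variance bound, with the same
constants, in the large-universe limit, under weaker hypotheses that can be met.
This takes one application of the Cauchy--Schwarz inequality, for both kinds of
estimators at once.
\end{abstract}

\noindent\textbf{Keywords:} cardinality estimators, sketch privacy, variance
lower bounds

\section{Introduction}

Systems that count distinct users often keep a small summary of the data, called
a \emph{sketch}, in place of the list of identifiers. Linear
counting~\cite{whang} and HyperLogLog~\cite{hll} work this way. Their sketches
are unaffected by duplicates and by the order of the input, so they can be
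merged freely. The same properties let an attacker learn who was counted.

\begin{example}\label{exa:bitmap}
A service divides its users into $m$ publicly known buckets. It stores one bit
per bucket, and sets this bit when a user from the bucket visits. Let $I$ be the
set of users whose bit is set. All visitors belong to $I$. So whenever the
number of visitors is $|I|$, an attacker who knows this number and reads the
sketch can name every one of them.\hfill$\square$
\end{example}

Desfontaines, Lochbihler and Basin~\cite{dlb} asked whether a better design could
avoid such leaks. They introduced $\varepsilon$-sketch privacy, and their main
theorem says that an unbiased estimator with this property has a variance
exponential in the cardinality. Our starting point is that the attack of
Example~\ref{exa:bitmap} applies to every deterministic estimator, and is all
that the theorem needs.

This paper makes two contributions.
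\begin{enumerate}
\item We prove the theorem exactly as stated in~\cite{dlb}, for deterministic
and for probabilistic estimators, with one paragraph for each
(Section~\ref{sec:main}). We obtain more than a variance bound: in that model, a
private estimator cannot be unbiased at all.
\item Since this makes the bound vacuous on a finite universe, we also give a
short proof of it in the large-universe limit (Section~\ref{sec:weak}). There we
assume privacy at a single cardinality and unbiasedness in a bounded range.
These hypotheses can be met, and the bound can be attained.
\end{enumerate}
The two parts are independent, and neither uses a result from~\cite{dlb}.

\section{Previous work}

The only earlier proof that we know of is the original
one~\cite[Section~5 and Appendix~B]{dlb}. It shows that a private sketch often
ignores a new element, amplifies this probability over $k$ blocks of $N$
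elements, and compares the estimator with one that counts a random sample. The
comparison relies on an optimality theorem from statistics, followed by an
averaging argument and Jensen's inequality. Three further lemmas treat
probabilistic estimators. Section~\ref{sec:main} needs none of these steps.
Section~\ref{sec:weak} keeps two ideas from~\cite{dlb}: the division into
blocks, and the use of privacy to split off from each block a component that
contains the target, which idempotence then absorbs. It replaces the rest by a
single covariance computation.

The largest set with a given sketch is an instance of the classical notion of
closure. It appears as the occupied region in the models of Ting~\cite{ting} and
of Pettie and Wang~\cite{pw}, and Cohen et al.~\cite{cohen} use the same
structure in adaptive attacks. Bounding a variance through a test variable whose
covariance with the estimate is fixed by unbiasedness is the method of
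Barankin~\cite{barankin}, Hammersley~\cite{hammersley}, and Chapman and
Robbins~\cite{cr}. What we add is the choice of this variable. The related
Cram\'er--Rao bound is applied to sketches, without privacy, in~\cite{pw}.

Later constructions of private sketches leave the model of~\cite{dlb}, either by
keeping the hash function secret~\cite{dtt} or by letting the noise grow with
each merge~\cite{ps,htc}.

\section{Cardinality estimators}

We recall the definitions of~\cite{dlb}. Until Section~\ref{sec:weak}, elements
come from a finite universe $\U$ of size $u$.

\begin{defn}
A \emph{deterministic cardinality estimator} consists of an empty sketch
$M_\varnothing$, an operation $\mathit{add}(M,e)$ that inserts an element into a
sketch, and a real-valued estimate $f(M)$. Insertions are idempotent and commute
with each other.
\end{defn}

The sketch of a stream thus depends only on its set $E$ of elements, and we
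write it $M_E$. Inserting the elements of $F$ into two equal sketches gives
equal results, so
\begin{equation}\label{eq:union}
M_E=M_{E'}\quad\Longrightarrow\quad M_{E\cup F}=M_{E'\cup F}.
\end{equation}

\begin{defn}
A \emph{probabilistic cardinality estimator} has a finite set $\M$ of sketches,
an empty sketch, randomized operations $\mathit{add}$ and $\mathit{merge}$, and
an estimate $f\colon\M\to\mathbb{R}$. The distribution $\D_E$ of the sketch of a
stream depends only on its set $E$ of elements. Merging independent sketches
drawn from $\D_E$ and $\D_F$ yields the distribution $\D_{E\cup F}$.
\end{defn}

By~\eqref{eq:union}, $M_E$ and $M_F$ determine $M_{E\cup F}$. Deterministic
estimators are therefore the special case where each $\D_E$ is a point mass.

Following~\cite{dlb}, we view distributions as vectors in $\mathbb{R}^{\M}$ and
write merging as the bilinear product
\[
(\alpha\beta)(M)=\sum_{M',M''}\alpha(M')\,\beta(M'')\,
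  \PP[\mathit{merge}(M',M'')=M].
\]
Since $\D_E\D_F=\D_{E\cup F}$, this product is commutative and associative on
the span of the $\D_E$, with unit $\D_\varnothing$. Inequalities between vectors
are coordinatewise. A product of nonnegative vectors is nonnegative.

\begin{defn}
Let $\PP_n$ describe a uniformly random set $E$ of $n$ elements together with
its sketch $S$. The estimator is \emph{unbiased at $n$} if $f(S)$ has mean $n$
under $\PP_n$, and \emph{unbiased} if this holds for every $n$. We write $\VV_n$
for the variance of $f(S)$. The estimator is \emph{precise} if its bias is
$o(n)$ and its relative standard error $\sqrt{\VV_n}/n$ is bounded.
\end{defn}

\section{Modeling privacy}

The attacker knows the algorithm, sees one sketch, and tries to confirm that a
target $t$ was counted. The definition of~\cite{dlb} limits the evidence that
the sketch can give her.

\begin{defn}
Let $\varepsilon>0$. An estimator is \emph{$\varepsilon$-sketch private at
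cardinality $n$} if, for all targets $t$ and all sketches $M$,
\begin{equation}\label{eq:privacy}
\PP_n[S=M\mid t\in E]\le e^{\varepsilon}\,\PP_n[S=M\mid t\notin E].
\end{equation}
It has \emph{$\varepsilon$-sketch privacy above cardinality $N$} if this holds
for every $n\ge N$.
\end{defn}

For both conditional probabilities to be defined, we take $1\le N<u$ and
require~\eqref{eq:privacy} only for $n<u$. Throughout,
\[
a=e^{-\varepsilon},\qquad c=1-a.
\]

\section{Private estimators cannot count}\label{sec:main}

The following statement combines the main theorem of~\cite[Section~5.1]{dlb}
with its probabilistic version~\cite[Section~5.2]{dlb}.

\begin{thm}[Desfontaines, Lochbihler and Basin]\label{thm:main}
Suppose that a cardinality estimator, deterministic or probabilistic, is
unbiased and has $\varepsilon$-sketch privacy above cardinality $N$. Then it is
not precise: for all integers $n\ge N$ and $0\le k\le n/N$,
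\begin{equation}\label{eq:bound}
\VV_n\ \ge\ \frac{1-c^k}{c^k}\,(n-kN).
\end{equation}
\end{thm}

\begin{proof}
We show that no estimator satisfies both hypotheses. By Lemma~\ref{lem:det}
below, a private deterministic estimator has the same mean estimate at
cardinalities $N$ and $N+1$. By Lemma~\ref{lem:prob}, a private probabilistic
estimator has the same mean estimate at $u-1$ and $u$. Neither is unbiased.
\end{proof}

\subsection{Deterministic case}

As in Example~\ref{exa:bitmap}, the attacker considers the largest set that
could have produced the sketch.

\begin{lem}\label{lem:det}
If a deterministic estimator has $\varepsilon$-sketch privacy above cardinality
$N$, then $M_F=M_{\U}$ for every set $F$ with $|F|\ge N$.
\end{lem}

\begin{proof}
Let $M=M_F$. If $M_A=M_B=M$, then $M_{A\cup B}=M_{B\cup B}=M$
by~\eqref{eq:union}. So the union $I$ of all sets with sketch $M$ has sketch
$M$, and it is the only set of size $n=|I|\ge N$ that does. If $I\ne\U$, then
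for any $t\in I$,
\[
\PP_n[S=M\mid t\in E]>0=\PP_n[S=M\mid t\notin E],
\]
which contradicts~\eqref{eq:privacy}. Hence $I=\U$.
\end{proof}

The lemma makes no assumption on the bias, so it also rules out estimators that
are only roughly correct. A private deterministic estimator returns one and the
same number for all sets with at least $N$ elements. For any $n>N$, this number
has relative error at least $(n-N)/(n+N)$ at one of the cardinalities $N$
and~$n$.

\subsection{Probabilistic case}

Here the attacker considers the set of all users but one. Privacy forces its
sketch to behave, with some positive probability, like the sketch of the whole
universe. Merging two copies would increase this probability, yet it cannot
change the distribution.

\begin{lem}\label{lem:prob}
If a probabilistic estimator is $\varepsilon$-sketch private at cardinality
$u-1$, then $\D_{\U\setminus\{t\}}=\D_{\U}$ for every $t$.
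\end{lem}

\begin{proof}
Write $\nu_t=\D_{\U\setminus\{t\}}$ and $\omega=\D_{\U}$. Then $\nu_t^2=\nu_t$,
and $\nu_s\nu_t=\nu_t\omega=\omega^2=\omega$ for $s\ne t$. Privacy at $u-1$ says
that $\nu_t\ge\frac{a}{u-1}\sum_{s\ne t}\nu_s$. Multiplying by $\nu_t$ gives
$\nu_t\ge a\omega$. Let $\lambda\in[a,1]$ be the largest number such that
$\nu_t\ge\lambda\omega$. Then
\[
0\le(\nu_t-\lambda\omega)^2=\nu_t-(2\lambda-\lambda^2)\,\omega,
\]
so $2\lambda-\lambda^2\le\lambda$, which forces $\lambda=1$. As $\nu_t$ and
$\omega$ both have total mass $1$, they are equal.
\end{proof}

\section{Weakening the hypotheses}\label{sec:weak}

The proof of Theorem~\ref{thm:main} is now complete. However, it uses sets whose
size is comparable to $u$, while applications count sets that are tiny compared
to the universe. In this section, we show that~\eqref{eq:bound} holds in that
regime too, with no assumption about cardinalities larger than $n$.

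\subsection{Passing to a large universe}

We take $\U=[0,1]$, and a random set of cardinality $n$ now consists of $n$
independent uniform points. This makes exact the approximation by independent
draws that is used in~\cite[Appendices~B and~E]{dlb}. The set $\M$ is still
finite, and $\D_E$ is defined for finite sets $E$ and is measurable in their
points. Conditioning on $t\notin E$ has no effect. Conditioning on $t\in E$
means that $E$ consists of $t$ and $n-1$ independent uniform points.

Let $\delta_t=\D_{\{t\}}$ and $\mu=\int_0^1\delta_t\,dt$. Then
$\delta_t^2=\delta_t$, and the sketch of $n$ random elements has distribution
$\mu^n$. Extend $f$ linearly by $f(\alpha)=\sum_M\alpha(M)f(M)$. Privacy at $N$
and unbiasedness at $\ell$ become, respectively,
\[
a\,\delta_t\,\mu^{N-1}\le\mu^N\quad\text{for all }t,
\qquad\text{and}\qquad f(\mu^\ell)=\ell.
\]

\subsection{Bounding the variance}

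The right-hand side of~\eqref{eq:bound} vanishes if $k=0$ or $n=kN$, so we leave
out these cases.

\begin{thm}\label{thm:large}
Let $k\ge1$ and $n>kN$. Suppose that an estimator on $[0,1]$, deterministic or
probabilistic, is $\varepsilon$-sketch private at cardinality $N$ and unbiased
at $n-k,\dots,n$. Then $\VV_n\ge\frac{1-c^k}{c^k}(n-kN)$.
\end{thm}

Taking $k=\lfloor(n-1)/N\rfloor$ gives $\VV_n\ge c^{-k}-1$, which is exponential
in $n$ however much memory the sketch uses.

The idea is to split the input into $k$ blocks of size $N$ and $j=n-kN$ further
elements. By privacy, the sketch of a block behaves with probability $a$ as if
the block contained $t$. We measure how many of the $j$ further elements escape
all blocks in this sense, and correlate this quantity with the estimate.

\begin{proof}
We construct a random variable $T$ such that
\[
\EE[T]=0,\qquad \EE[T^2]\le j\,c^k(1-c^k),\qquad \EE[f(S)\,T]=j\,(1-c^k).
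\]
The Cauchy--Schwarz inequality then gives
$j^2(1-c^k)^2\le\VV_n\cdot j\,c^k(1-c^k)$, which is the claim.

\medskip\noindent\emph{Step 1: Defining $T$.}
Draw sketches $S_1,\dots,S_k$ from $\mu^N$ and uniform points $X_1,\dots,X_j$,
all independently. Merge $S_1,\dots,S_k$ and fresh sketches of
$\{X_1\},\dots,\{X_j\}$, in this order. The result $S$ has distribution $\mu^n$.
By privacy, there are weights $r_t(M)\in[0,1]$ with
\begin{equation}\label{eq:weights}
r_t(M)\cdot\mu^N(M)=\bigl(\mu^{N-1}(\mu-a\delta_t)\bigr)(M).
\end{equation}
Set
\[
W(t)=\prod_{b=1}^k r_t(S_b),\qquad
\overline W=\int_0^1W(t)\,dt,\qquad
T=\sum_{i=1}^j\bigl(W(X_i)-\overline W\bigr).
\]

\noindent\emph{Step 2: The moments of $T$.}
Summing~\eqref{eq:weights} over $M$ gives $\EE[r_t(S_b)]=c$. So $W(X_1)$ lies in
$[0,1]$ and has mean $c^k$. Given $S_1,\dots,S_k$, the terms of $T$ are
independent and centered. Hence $\EE[T]=0$ and
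\[
\EE[T^2]=j\,\EE\bigl[\Var(W(X_1)\mid S_1,\dots,S_k)\bigr]
\le j\Var(W(X_1))\le j\,c^k(1-c^k).
\]

\noindent\emph{Step 3: The covariance.}
Merging is bilinear and the blocks are independent, so the weight $W(t)$
replaces the distribution $\mu^N$ of each block by the vector
in~\eqref{eq:weights}. Therefore, for each $i$,
\begin{equation}\label{eq:cov}
\EE\bigl[f(S)\,(W(X_i)-\overline W)\bigr]
=\int_0^1 f\bigl(\mu^{n-k-1}(\mu-a\delta_t)^k(\delta_t-\mu)\bigr)\,dt.
\end{equation}
Here $n-k-1=k(N-1)+(j-1)$. The last factor accounts for $X_i$, which is fixed at
$t$ in the term $W(X_i)$ and averaged out in the term $\overline W$.

Let $Q(x)=x^k-(x-a)^k$. Since $\delta_t^2=\delta_t$, we have
\[
(\mu-a\delta_t)^k=\mu^k-\delta_tQ(\mu),\qquad
\int_0^1(\delta_t-\mu)\,dt=0,\qquad
\int_0^1\delta_t(\delta_t-\mu)\,dt=\mu-\mu^2.
\]
So~\eqref{eq:cov} equals $f(P(\mu))$, where $P(x)=x^{n-k}(x-1)Q(x)$. Every
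monomial $x^\ell$ of $P$ has $n-k\le\ell\le n$, and thus $f(\mu^\ell)=\ell$. It
follows that
\[
f(P(\mu))=P'(1)=Q(1)=1-c^k.
\]
Summing over $i$ completes the proof.
\end{proof}

\begin{example}
Return to the sketch of Example~\ref{exa:bitmap}, with $m\ge2$ buckets of equal
measure in $[0,1]$. Since $\mu\ge\delta_t/m$, it is private at every positive
cardinality with $\varepsilon=\ln m$. Let the estimate be $f_i$ when $i$ bits
are set. Unbiasedness at $0,\dots,m$ is a triangular linear system in
$f_0,\dots,f_m$ with positive diagonal, so it has a solution. Thus, for any $N$,
$k$ and $n>kN$, taking $m\ge n$ meets the hypotheses of
Theorem~\ref{thm:large} with this $\varepsilon$.

The solution has $f_1=1$ and $f_2=2+\frac1{m-1}$. This gives
$\VV_2=\frac1{m-1}=\frac{1-c}{c}$, so the bound is attained for $N=k=1$ and
$n=2$.\hfill$\square$
\end{example}

\begin{rem}
The proof in~\cite{dlb} derives the variance bound from the sole fact that
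sketches often ignore new elements. On $[0,1]$, with unrestricted memory, this
fact does not suffice. Consider a sketch that stores $E$ exactly until an element
of $[0,\frac12]$ arrives, and then enters an absorbing state. At cardinalities
$\ell\ge N$, it ignores any new element with probability at least $1-2^{-N}$.
Fix $n>N$. Let the estimate be $n$ in the absorbing state, and
$n+2^{|E|}(|E|-n)$ otherwise. This is unbiased at every cardinality, yet
$\VV_n=0$. For this reason, Step~1 works with the privacy inequality itself.
\end{rem}

\section{Conclusion}

On a finite universe, the theorem of Desfontaines, Lochbihler and Basin follows
from looking at the largest set with a given sketch or, for probabilistic
estimators, from squaring one inequality. Both arguments show that privacy
excludes unbiasedness outright. In the large-universe limit, their variance
bound follows from one covariance identity, which needs privacy only at $N$ and
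unbiasedness only at $k+1$ cardinalities. We leave open the best bound under
these weaker hypotheses when the universe is finite.

\end{document}
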